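# From Gluing to Counting: A Short Proof That the Treewidth LP for the Guaranteed Service Model Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaettchen, Calmon, Hall, and Tawarmalani (2026) showed that the Guaranteed Service Model (GSM) is solved exactly by a linear program (LP) indexed by a tree decomposition. Their theorem covers acyclic networks with $n$ stages, arbitrary stage costs, and integer service times bounded by $M$. For fixed treewidth $\omega$, the LP has size $O(nM^{2\omega+2})$. We give a short, self-contained proof for the same LP. Integrality follows from one count. At a vertex, the positive entries of the non-root bags use up all the consistency equations, which leaves room for only one positive entry in the root bag. Any bag can be the root, so the vertex is binary. The argument needs no induction over the tree, gluing lemma, joint distribution, or dual solution. We also note that the theorem's formula for the optimal service times holds at every optimal vertex but can fail at other optimal points, and we give a rule that works at all of them.

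**Keywords:** inventory management • guaranteed service model • treewidth • linear programming • integral polytopes

## 1. Introduction

Deciding where to hold safety stock is a basic problem in supply chain design, and the Guaranteed Service Model (GSM; Graves and Willems 2000) is a standard way to pose it. The problem is NP-hard on general acyclic networks (Lesnaia et al. 2005). Blaettchen et al. (2026) recently proved that it reduces to a linear program (LP) whose size is exponential only in the treewidth of the network. The heart of their theorem is that a polytope of locally consistent tables, one for each bag of a tree decomposition, has binary vertices.

Proofs of this kind of statement have followed three main directions. The first assembles the polytope piece by piece and shows that each gluing step preserves integrality (Margot 1994, Kolman et al. 2020). This is the route of Blaettchen et al. (2026). It requires a gluing lemma and an induction.

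The second takes a fractional point and writes it explicitly as a mixture. The mixture may be the distribution given by the junction tree theorem (Wainwright and Jordan 2004), a list of integral solutions matched bag by bag (Kolman and Koutecký 2015), or a pair of points having it as their midpoint (Choudhary et al. 2026). In each case, one must construct the mixture and verify it.

The third certifies an integral optimum with a dual solution, typically one supplied by dynamic programming (Martin et al. 1990, Savchynskyy 2019, Choudhary et al. 2026).

We give a proof that needs none of these constructions. It compares the number of positive variables at a vertex with the number of equations that contain them. This is a classical device in linear programming (see Section 5.1). Our observation is that, because the root of the tree is arbitrary, this comparison alone settles integrality. Our contributions are as follows:

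- We prove in one paragraph that the polytope of locally consistent tables on a tree has binary vertices (Section 3).
- We deduce Theorem 2 of Blaettchen et al. (2026), for their LP and with their size bound (Section 4). We make explicit that, when there are ties, the service times must be read from an optimal *vertex*. Their Theorem 1, on tree networks, follows as well.
- We compare the argument with earlier proofs and identify what it borrows (Section 5).
- We show how to obtain optimal service times from any optimal LP solution, and we bound how fractional a vertex can be when linear side constraints are added (Section 6).

The theorem itself is not new. Sections 3 and 4 contain its entire proof, which takes nothing for granted beyond textbook facts about vertices of polytopes.

## 2. The Guaranteed Service Model

Let $G=(V,E)$ be a directed acyclic graph with $n=|V|\ge1$ stages, where an arc $(i,j)$ means that $i$ supplies $j$. Stage $j$ has a processing time $T_j\ge0$, an outbound service time $S_j$, and an inbound service time $SI_j$. The service times have integer upper bounds $\Gamma_j,M_j\in\{0,\dots,M\}$, where $M\ge1$. The GSM, in the general form (2) of Blaettchen et al. (2026), is

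$$\min\ \sum_{j\in V}f_j(SI_j-S_j)\tag{1}$$

subject to

$$S_j-SI_j\le T_j,\qquad j\in V,\tag{1a}$$

$$S_i\le SI_j,\qquad (i,j)\in E,\tag{1b}$$

$$S_j\in\{0,\dots,\Gamma_j\},\quad SI_j\in\{0,\dots,M_j\},\qquad j\in V.\tag{1c}$$

The costs $f_j$ are arbitrary real-valued functions. Their values at arguments ruled out by (1a) play no role and may be set to zero. Setting every service time to zero is feasible, so an optimal solution exists.

Let $W=\{S_j,SI_j: j\in V\}$ be the set of decision variables. An *assignment* to $X\subseteq W$ gives each variable in $X$ a value in its range (1c). We write $\mathcal D(X)$ for the set of such assignments, and $a|_Y$ for the restriction of $a\in\mathcal D(X)$ to $Y\subseteq X$. The set $\mathcal D(\emptyset)$ has one element. We call $x\in\mathcal D(W)$ *feasible* if it satisfies (1a) and (1b).

## 3. Counting Positive Entries on a Tree

This section proves the integrality statement behind the theorem. Section 3.1 defines the polytope, Section 3.2 treats two bags as an example, and Section 3.3 gives the general count.

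### 3.1. Locally Consistent Tables

Let $\mathcal T$ be a finite tree in which each node $z$ carries a *bag* $X_z\subseteq W$. For now, the bags are arbitrary. Each node has a *table* of variables $s^z=(s^z_a)_{a\in\mathcal D(X_z)}$. For $Y\subseteq X_z$ and $b\in\mathcal D(Y)$, define the marginal

$$s^z[b]=\sum_{a\in\mathcal D(X_z):\ a|_Y=b}s^z_a .$$

Let $Q$ be the polytope of all $s=(s^z)_{z\in\mathcal T}$ that satisfy

$$s^z[b]=s^{z'}[b]\qquad\text{for each edge }zz'\text{ of }\mathcal T\text{ and each }b\in\mathcal D(X_z\cap X_{z'}),\tag{2a}$$

$$s^z\ge0,\quad \sum_a s^z_a=1\qquad\text{for each }z\in\mathcal T.\tag{2b}$$

Summing (2a) over $b$ shows that adjacent tables have equal totals. Hence $Q$ is unchanged if we keep the normalization $\sum_a s^z_a=1$ at just one node, which we are free to choose.

We use the following standard fact. Given a point of a polyhedron $\{u\ge0: Au=c\}$, call an equation *live* if some positive coordinate of the point appears in it with a nonzero coefficient.

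**Fact 1.** *A vertex of $\{u\ge0:Au=c\}$ has at most as many positive coordinates as live equations.*

Indeed, if there were more positive coordinates than live equations, then $Ad=0$ would have a nonzero solution $d$ supported on those coordinates. Both $u+\varepsilon d$ and $u-\varepsilon d$ would then be feasible for small $\varepsilon>0$.

### 3.2. Two Bags: An Illustrative Example

Take the bags $\{S_1,SI_2\}$ and $\{SI_2,S_2\}$, and consider a vertex of $Q$. Suppose that the common marginal of $SI_2$ is positive at $m$ values. Each table then has at least $m$ positive entries. The live equations are $m$ consistency equations and one normalization. Fact 1 gives $2m\le m+1$, so $m=1$ and each table has a single positive entry.

### 3.3. The General Count

**Lemma 1.** *Every vertex of $Q$ is binary.*

*Proof.* Let $s$ be a vertex, and let $N_z$ be the number of positive entries of $s^z$. Root $\mathcal T$ at any node $\rho$, and keep only the normalization at $\rho$. For $z\ne\rho$ with parent $p(z)$, consider the equations $s^z[b]=s^{p(z)}[b]$. If one of them is live, then both of its sides are positive, so it contains a positive entry of $s^z$. Each entry of $s^z$ appears in exactly one of these equations, so at most $N_z$ of them are live. By Fact 1,

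$$\sum_{z}N_z\ \le\ 1+\sum_{z\ne\rho}N_z .\tag{3}$$

Thus $N_\rho\le1$. Since $\rho$ was arbitrary, every table has at most one positive entry, and by (2b) that entry equals one. ∎

**Remark 1.** The proof shows why a tree is needed. The edges of a rooted tree correspond one-to-one to its non-root nodes, so no consistency equation is charged to the root. On a cycle of bags, there is one edge too many.

## 4. Solving the GSM on a Network with Bounded Treewidth

We now apply Lemma 1 to the GSM. Section 4.1 specifies the bags, Section 4.2 states the theorem, and Section 4.3 proves it.

### 4.1. Tree Decompositions and the Intersection Graph

**Definition 1.** A *tree decomposition* of a graph is a tree $\mathcal T$ with a set of vertices $X_z$ at each node, such that (a) every vertex lies in some bag, (b) the two ends of every edge lie together in some bag, and (c) the nodes whose bags contain a given vertex form a connected subtree. Its *width* is $\max_z|X_z|-1$. The *treewidth* of the graph is the least width of a tree decomposition. Arc directions are ignored.

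**Definition 2.** The *intersection graph* $G'$ of (1) has vertex set $W$, an edge $\{S_j,SI_j\}$ for each $j\in V$, and an edge $\{S_i,SI_j\}$ for each $(i,j)\in E$.

The next proposition combines a standard bound on the number of bags with the doubling construction of Blaettchen et al. (2026, proposition 3).

**Proposition 1.** *If $G$ has treewidth $\omega$, then $G'$ has a tree decomposition with at most $n$ bags, each consisting of at most $\omega+1$ pairs $\{S_j,SI_j\}$.*

*Proof.* Take a tree decomposition of $G$ of width $\omega$. While some bag is contained in an adjacent bag, contract the edge between them and keep the larger bag. Then root the tree. Every node is now the topmost node containing some stage: the root bag is nonempty, and each other bag has a stage that its parent lacks. By (c), each stage has only one topmost node, so there are at most $n$ bags.

Now replace each stage $j$, in every bag, by $S_j$ and $SI_j$. Properties (a) and (c) are inherited. The edge $\{S_j,SI_j\}$ lies in any bag that contained $j$, and the edge $\{S_i,SI_j\}$ lies in any bag that contained both $i$ and $j$. ∎

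### 4.2. The LP Formulation

Fix a tree decomposition $(\mathcal T,\{X_z\})$ of $G'$. In addition to the tables $s^z$, introduce variables $r^j_{k\ell}$ for $j\in V$, $0\le k\le\Gamma_j$, and $0\le\ell\le M_j$. The LP is

$$\min\ \sum_{j\in V}\sum_{k,\ell}f_j(\ell-k)\,r^j_{k\ell}\tag{4}$$

subject to

$$r^j_{k\ell}\le\Big\lfloor \frac{T_j}{k-\ell}\Big\rfloor\qquad\text{for all }j\text{ and }k>\ell,\tag{4a}$$

$$s^z_a=0\qquad\text{if }a(S_i)>a(SI_j)\text{ for some }(i,j)\in E\text{ with }S_i,SI_j\in X_z,\tag{4b}$$

$$r^j_{k\ell}=s^z[S_j=k,\,SI_j=\ell]\qquad\text{for all }k,\ell\text{ and all }j,z\text{ with }S_j,SI_j\in X_z,\tag{4c}$$

$$s\in Q.\tag{4d}$$

This is formulation (12) of Blaettchen et al. (2026). Our index $a$ is their $(\boldsymbol K_z,\boldsymbol L_z)$, our (4a)–(4c) are their (12a)–(12c), and our (2a)–(2b) are their (12d)–(12e). We list each equation in (4b) only once.

For $x\in\mathcal D(W)$, define the binary vector $y(x)=(r(x),s(x))$ by

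$$r(x)^j_{k\ell}=\mathbf 1\{x(S_j)=k,\ x(SI_j)=\ell\},\qquad s(x)^z_a=\mathbf 1\{a=x|_{X_z}\}.$$

**Theorem 1** (Blaettchen et al. 2026, theorem 2). *Consider the GSM (1) and the LP (4) for any tree decomposition of $G'$.*

*(i) The vertices of the LP are exactly the points $y(x)$ with $x$ feasible, and the objective value at $y(x)$ is the cost of $x$. In particular, (1) and (4) have the same optimal value.*

*(ii) If $(r^*,s^*)$ is an optimal vertex of (4), then*

$$S_j^*=\sum_{k,\ell}k\,r^{j*}_{k\ell},\qquad SI_j^*=\sum_{k,\ell}\ell\,r^{j*}_{k\ell},\qquad j\in V,\tag{5}$$

*is an optimal solution of (1). If (1) has a unique optimal solution, then so does (4), and (5) applies to it.*

*(iii) If $G$ has treewidth $\omega$ and the decomposition is that of Proposition 1, then (4) has at most $2n(M+1)^{2\omega+2}$ variables and $6n(M+1)^{2\omega+2}$ constraints. For fixed $\omega$, both are $O(nM^{2\omega+2})$.*

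**Remark 2.** The published statement writes (5) for "the" optimal values and does not discuss ties. When there are ties, the word *vertex* cannot be dropped.

Consider the network $1\to2$ with $T_1=2$, $T_2=0$, $\Gamma_1=M_1=M_2=2$, $\Gamma_2=0$, and cost $\sqrt{SI_1+2-S_1}+\sqrt{SI_2}$. By (1b), the radicands sum to at least $2$, so the cost is at least $\sqrt2$. This value is attained at $(SI_1,S_1,SI_2,S_2)=(0,0,0,0)$ and at $(0,2,2,0)$. The midpoint of the two corresponding vertices is optimal for (4). At that midpoint, (5) returns $(0,1,1,0)$, which costs $2$. Section 6.1 gives a rule that works at every optimal point.

### 4.3. Proof of Theorem 1

Let $P$ be the feasible region of (4). We check that feasible assignments give points of $P$, use Lemma 1 to show that these points generate $P$, and count the size.

**Step 1: Feasible assignments give feasible points.** For every $x\in\mathcal D(W)$, the point $y(x)$ satisfies (4c) and (4d), and its objective value is the cost of $x$. The bound in (4a) is $0$ if $k-\ell>T_j$ and at least $1$ otherwise. Hence, if $x$ is feasible, then $y(x)$ also satisfies (4a) and (4b).

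If instead $x$ is infeasible, then $y(x)$ has a one in a coordinate that the LP forces to be zero. For a violation of (1a), this is a coordinate of $r^j$, forced to zero by (4a) and the nonnegativity implied by (4c). For a violation of (1b), it is a coordinate in (4b), because some bag contains both $S_i$ and $SI_j$.

**Step 2: Every feasible point is a mixture of these.** By Lemma 1, a vertex of $Q$ selects one assignment $a_z\in\mathcal D(X_z)$ for each bag. By (2a), adjacent selections agree on their common variables. The bags containing any given variable form a nonempty connected subtree, so they all give it the same value. The vertex is therefore $s(x)$ for some $x\in\mathcal D(W)$.

Now let $(r,s)\in P$. Since $s\in Q$, we can write $s=\sum_x\lambda_x s(x)$, with positive weights that sum to one. Each pair $\{S_j,SI_j\}$ lies in some bag, so (4c) gives $r=\sum_x\lambda_x r(x)$. Every $x$ in this sum is feasible, since otherwise, by Step 1, a coordinate forced to be zero would be at least $\lambda_x$. Thus

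$$P=\operatorname{conv}\{y(x): x\text{ feasible}\}.$$

Each $y(x)$ is a vertex of the unit cube, which contains $P$, so each of these points is a vertex of $P$. This proves (i). Formula (5) applied to $y(x)$ returns $x$, and the optimal set of (4) is the convex hull of its optimal vertices. This proves (ii).

**Step 3: Size.** Let $B=(M+1)^{2\omega+2}$. There are at most $n$ tables, each with at most $B$ entries, and at most $n(M+1)^2\le nB$ variables $r^j_{k\ell}$. Each of (4a), (4b), and (2a) contributes at most $nB$ constraints, and (2b) contributes at most $2nB$. Finally, (4c) contributes at most $n(\omega+1)(M+1)^2\le nB$, because $\omega+1\le4^\omega\le(M+1)^{2\omega}$. This proves (iii). ∎

The result for tree networks comes from a different choice of bags.

**Corollary 1** (Blaettchen et al. 2026, theorem 1). *If the undirected graph underlying $G$ is a tree, then parts (i) and (ii) of Theorem 1 hold for an LP with $O(nM^2)$ variables and constraints.*

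*Proof.* Take a bag $\{S_j,SI_j\}$ for each stage $j$. Take a bag $\{S_i,SI_j\}$ for each arc $(i,j)$, adjacent to the bags of stages $i$ and $j$. The result is a tree, and the bags containing any one variable form a star. So this is a tree decomposition of $G'$ with $2n-1$ bags of size two, and Theorem 1 applies. Once (4c) is used to identify $r^j$ with the table of stage $j$, the LP is the tree formulation of Blaettchen et al. (2026). ∎

## 5. Relation to Earlier Proofs

We first credit the sources of the argument (Section 5.1) and then describe the work it avoids (Section 5.2).

### 5.1. What Is Borrowed and What Is New

Lemma 1, as a statement, is known. For tree decompositions it is a form of the junction tree theorem (see Wainwright and Jordan 2004), and Kolman and Koutecký (2015) prove it for general constraint satisfaction problems on nice tree decompositions. Blaettchen et al. (2026, remark 1) point out the connection to Markov random fields for tree networks, using Wainwright et al. (2005). They also observe there that the GSM constraints only set coordinates to zero, which we use in Step 2.

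Counting positive variables against equations is also old. It is the familiar reason that basic solutions of the LP for a Markov decision process are pure strategies (see Wagner 1960). It also underlies the description of extreme points of Leontief substitution systems (Veinott 1968, Jeroslow et al. 1992) and the rank arguments of Lau et al. (2011).

The Leontief argument is the closest antecedent. Once $\mathcal T$ is rooted, the equations in the proof of Lemma 1 form such a system. In that theory, the count shows that each equation is supplied by at most one positive variable. Integrality is then obtained by propagating values through the system.

Our contribution is to drop the propagation. We use the count only at the root, where it already says that the table is a unit vector, and then we move the root. We are not aware of an earlier proof of Lemma 1 or Theorem 1 that proceeds in this way.

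### 5.2. Comparison with Previous Approaches

Table 1 lists what each approach must establish to obtain integrality. Several of these works treat binary variables or pairwise models, and the table compares their methods rather than their scope.

**Table 1.** Approaches to Integrality on a Tree of Bags

| Approach | Papers | Main task |
|---|---|---|
| Joins of polytopes | Blaettchen et al. (2026) | Pass to an LP with overlap variables, prove that joins preserve integrality, and induct |
| Gluing | Margot (1994), Kolman et al. (2020), Del Pia and Khajavirad (2025) | Prove or cite a gluing theorem, and induct |
| Junction tree | Wainwright and Jordan (2004) | Build a joint distribution and verify its marginals |
| Matching | Kolman and Koutecký (2015) | Clear denominators and match integral solutions at each type of node |
| Midpoint | Choudhary et al. (2026), first proof | Express a fractional point as the midpoint of two feasible points |
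| Duality | Martin et al. (1990), Savchynskyy (2019), Choudhary et al. (2026), second proof | Produce matching primal and dual solutions |
| Counting | This paper | Inequality (3) |

*Note.* The first row follows the proof outline in the main text of Blaettchen et al. (2026). The entries for Choudhary et al. (2026) follow their abstract.

The shortest earlier route we know is the junction tree argument. It assigns to each $x\in\mathcal D(W)$ the weight

$$s^\rho_{x|_{X_\rho}}\ \prod_{z\neq\rho}\frac{s^z_{x|_{X_z}}}{s^z\big[x|_{X_z\cap X_{p(z)}}\big]},$$

with a convention for zero denominators. One then shows, by induction over the tree and using property (c) of Definition 1, that these weights form a distribution with marginals $s^z$.

Lemma 1 replaces the formula, the convention, and the induction by one inequality between integers. Its proof does not use property (c), or any assignment to all of $W$. Property (c) enters only in Step 2, where the tables are already binary. In exchange, the count gives no explicit formula for the weights $\lambda_x$, which Theorem 1 does not need.

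## 6. Practical Consequences

We record two facts about using the LP. Neither is needed for Theorem 1, and both are proved in the appendix.

### 6.1. Recovering Service Times from Any Optimal Solution

An LP solver may return an optimal point that is not a vertex, and Remark 2 shows that (5) can then fail. One pass over the tree resolves this. The pass is the usual backtrack-free search on a tree (Freuder 1982; see Savchynskyy 2019, section 6.3, for its use with local polytopes).

**Proposition 2.** *Let $(r,s)$ be any optimal solution of (4), and root $\mathcal T$. Going down from the root, choose for each node $z$ an assignment $a_z$ with $s^z_{a_z}>0$ that agrees with the parent's choice, if there is a parent, on their common variables. Such a choice is always available, and the choices combine into an optimal solution of (1).*

### 6.2. Adding Side Constraints

Blaettchen et al. (2026, section 6.3.2) add a linear budget on base stock to their tree LP, which yields a relaxation of the constrained GSM. The count in Lemma 1 limits how fractional its vertices can be. The bound parallels the limited randomization of optimal policies in constrained Markov decision processes (Ross 1989).

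**Proposition 3.** *Add $q$ linear equations or inequalities in $(r,s)$ to (4). At every vertex of the resulting polytope, each table $s^z$ and each table $r^j$ has at most $q+1$ positive entries.*

With a single budget, a vertex therefore mixes at most two pairs of service times at each stage.

## 7. Conclusion

The exactness of the treewidth LP for the GSM rests on a count. The non-root bags have enough positive entries to account for every live consistency equation, so the root can have only one, and every bag can serve as the root. The rest of the proof translates between binary tables and service times. Because Lemma 1 uses only the tree and the finiteness of the domains, the same argument applies to other problems with finite domains whose constraints and cost terms each fit inside a bag.

## Appendix. Proofs for Section 6

*Proof of Proposition 2.* A choice exists at the root by (2b). For $z\ne\rho$, let $b$ be the restriction of $a_{p(z)}$ to $X_z\cap X_{p(z)}$. Then

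$$s^z[b]=s^{p(z)}[b]\ge s^{p(z)}_{a_{p(z)}}>0,$$

so a choice exists at $z$. As in Step 2, the choices are the restrictions of a single $x\in\mathcal D(W)$.

Write $y=(r,s)$. By construction and (4c), $y$ is positive wherever $y(x)$ is. Hence $x$ is feasible by Step 1. For small $\varepsilon>0$, the point $y'=y+\varepsilon(y-y(x))$ is nonnegative, satisfies all equations of (4), and vanishes wherever $y$ does. Its coordinates are at most one by (2b) and (4c), so it also satisfies (4a). Since $y$ is optimal, $y'$ costs at least as much as $y$. By linearity, $y(x)$ costs at most as much as $y$. Theorem 1(i) now shows that $x$ is optimal. ∎

*Proof of Proposition 3.* Eliminate $r$ using one bag for each stage in (4c). The remaining equations in (4c) follow from (2a) and property (c). Each constraint in (4a) is then either redundant or forces some entries of $s$ to be zero. Delete those entries and the entries in (4b), and add a slack variable to each new inequality. These operations preserve vertices.

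The resulting system has the form required by Fact 1. It consists of (2a)–(2b) on the remaining entries and $q$ further equations. The count in Lemma 1 gives

$$\sum_zN_z\le q+1+\sum_{z\ne\rho}N_z ,$$

since positive slack variables only add to the number of positive coordinates. Thus $N_\rho\le q+1$ for every $\rho$. Each $r^j$ is a marginal of some $s^z$, so it has no more positive entries than that table. ∎
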